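# Adjusted Nelson–Aalen estimators under covariate-dependent censoring: when does a baseline weight suffice?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjusted Nelson–Aalen estimator gives each individual one weight, fixed at baseline. When censoring depends on covariates, the accepted remedy is a second weight that changes over time. We ask whether a modified baseline weight can do the same job. For competing risks with compactly supported covariates and an unknown outcome law, we compute the minimax relative asymptotic bias. Under proportional censoring hazards it is attained by the inverse square root of the probability of remaining uncensored to the end of study. We then let the events and censoring follow proportional hazards models with proportional baseline hazards, where all events share one risk score and the weight may depend on the model. For log-linear scores with nonzero coefficients we obtain two classifications. With normal covariates, a baseline weight of finite variance removes the asymptotic bias exactly, unless the censoring coefficients are a negative multiple of the event coefficients. With one covariate having a smooth positive density on a compact interval, the bias can be removed if and only if the censoring hazard is an integer multiple of the event hazard. The difference is explained by infinite divisibility of the risk score.

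## 1 Introduction

In competing risks analysis, cumulative incidences are usually obtained from the cause-specific hazards. With observational data, the counterfactual hazards can be estimated by weighting the event and at-risk processes by the inverse probability of treatment. This gives the adjusted Nelson–Aalen and Kaplan–Meier estimators (Winnett and Sasieni, 2002; Xie and Liu, 2005). Each individual carries a single weight, determined by treatment and baseline covariates. Such a weight can be released with a data set or built into a sampling design.

This simplicity rests on an assumption about censoring. Deng and Wang (2024) study the adjusted Nelson–Aalen estimator under completely random censoring, meaning marginal independence of the potential event and censoring times. They observe that this holds when the two hazards depend on independent blocks of covariates. Otherwise they suggest an additional time-varying censoring weight, as in Robins and Finkelstein (2000). In discrete time, Xu et al. (2026) show that the weighted Kaplan–Meier estimator with a correct propensity score is consistent if either censoring or survival is free of the covariates, and is inconsistent in general. For a given population, consistency is governed by the constant-sum condition (Williams and Lagakos, 1977; Overgaard and Hansen, 2019). Chen et al. (2026) compare time-varying and fixed censoring weights, but their fixed weights are evaluated at the observed follow-up time and are unavailable at baseline.

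These results leave open whether a time-varying weight is needed at all. A baseline weight other than the inverse propensity score distorts the population, and censoring distorts it again. Can the two distortions cancel at every time point? To our knowledge, this question has not been studied.

In this article, we answer it in two settings. In the first, the weight must serve all outcome laws. For compactly supported covariates, exact cancellation is then impossible unless censoring is free of the covariates, and we find the minimax weight (Theorem 2).

In the second setting, the weight may depend on proportional hazards models for the events and censoring, with one risk score for all events. When the baseline hazards are proportional, we show the following.

- For a risk score with support $[0,\infty)$, consider all censoring rates that are continuous functions of the score and make the total exit rate increasing. The bias can be made arbitrarily small for each of them if and only if the score is infinitely divisible. Under regularity conditions it can be made zero (Theorem 3).
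- For log-linear scores and normal covariates, the bias can be removed by a weight of finite variance, except when the two coefficient vectors point in opposite directions (Theorem 4).
- For a bounded score with a smooth positive density, removal forces integer slopes on a smooth increasing censoring rate (Theorem 5). This classifies the log-linear models with one such covariate (Corollary 1).

When the two baseline hazards are related by a nowhere analytic function, cancellation requires the two scores to be independent after weighting (Theorem 6).

Several tools are borrowed. Infinitely divisible frailties are familiar from Hougaard (1986), and convolution powers from exponential dispersion models (Jørgensen, 1987). Our existence proof reduces the problem to the stationary equation of a storage process (Harrison and Resnick, 1976; Brockwell et al., 1982). The minimax calculation uses an inequality of Karamata (1948) and the maximum cycle mean of max-plus algebra (Cuninghame-Green, 1979).

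Section 2 defines the estimator and gives its limit. Section 3 states the main results, Section 4 gives closed-form examples, and Section 5 discusses limitations. Proofs are in the Supplementary Material.

## 2 Estimation

Let $X$ be the baseline covariates and $A$ the treatment. We fix an arm $a$ and omit it from the notation. Let $\tilde T$, $\tilde\Delta\in\{1,\dots,J\}$ and $\tilde C$ be the potential event time, event type and censoring time in this arm. Write

$$
S(t;x)=P(\tilde T\ge t\mid X=x),\qquad G(t;x)=P(\tilde C\ge t\mid X=x),
$$

and $F_j(t;x)=P(\tilde T\le t,\tilde\Delta=j\mid X=x)$. The propensity score is $e(x)=P(A=a\mid X=x)$. We observe $n$ independent copies of $(X,A,T,\Delta)$, and the study ends at $t^*$.

**Assumption 1 (Ignorability and consistency).** $A\perp(\tilde T,\tilde\Delta,\tilde C)\mid X$. If $A=a$, then $T=\tilde T\wedge\tilde C$ and $\Delta=\tilde\Delta I\{\tilde C\ge\tilde T\}$.

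**Assumption 2 (Conditionally random censoring).** $\tilde C\perp(\tilde T,\tilde\Delta)\mid X$.

**Assumption 3 (Positivity).** $e(X)$ is bounded away from zero, and $S(t^*;X)G(t^*;X)>0$ almost surely.

These three assumptions hold throughout. The estimand is the counterfactual cumulative cause-specific hazard

$$
\Lambda_j(t)=\int_0^t\frac{E\{dF_j(s;X)\}}{E\{S(s;X)\}}.
$$

A *baseline weight* is a function $h\ge0$ with $E\{h(X)\}=1$. Put $\omega=h(X)I\{A=a\}/e(X)$, $N_j(t)=I\{T\le t,\Delta=j\}$ and $Y(t)=I\{T\ge t\}$. Given nonnegative estimates $\widehat\omega_i$ of $\omega_i$, define

$$
\widehat\Lambda_j^h(t)=\int_0^t\frac{\sum_i\widehat\omega_i\,dN_{ij}(s)}{\sum_i\widehat\omega_iY_i(s)}.
$$

The choice $h=1$ gives the estimator of Deng and Wang (2024). The following result is standard.

**Theorem 1.** *If $n^{-1}\sum_i|\widehat\omega_i-\omega_i|\to0$ in probability, then $\widehat\Lambda_j^h$ converges in probability, uniformly on $[0,t^*]$, to*

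$$
\Lambda_j^h(t)=\int_0^t\frac{E\{h(X)G(s;X)\,dF_j(s;X)\}}{E\{h(X)G(s;X)S(s;X)\}}.\tag{1}
$$

*If $\widehat\omega_i=\omega_i$ and $E\{h(X)^2\}<\infty$, then $\widehat\Lambda_j^h(t)$ is asymptotically linear for $\Lambda_j^h(t)$, with influence function $\int_0^t\omega\{dN_j-Y\,d\Lambda_j^h\}/E(\omega Y)$.*

We measure the asymptotic bias by

$$
b(h)=\sum_{j=1}^J\sup_{t\le t^*}|\Lambda_j^h(t)-\Lambda_j(t)|,
$$

and call $h$ *valid* if $b(h)=0$. The estimand always refers to the original population, whatever $h$ is used.

## 3 Asymptotic bias and existence of valid weights

### 3.1 When the outcome law is unknown

Fix the law of $X$ and the censoring mechanism $G$. For $1<\rho<\infty$, let $\mathcal P_\rho$ contain the outcome laws with bounded cause-specific hazard rates such that $\lambda_1(t;x)\le\rho\lambda_1(t;x')$ for all $t,x,x'$. The worst relative bias for the first event is

$$
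\mathcal R(h)=\sup_{\mathcal P_\rho}\ \sup_{t\le t^*:\,\Lambda_1(t)>0}\ \max\left\{\frac{\Lambda_1^h(t)}{\Lambda_1(t)},\frac{\Lambda_1(t)}{\Lambda_1^h(t)}\right\}.
$$

Define

$$
\Gamma(h)=\sup_{t\le t^*}\frac{\operatorname{ess\,sup}h(X)G(t;X)}{\operatorname{ess\,inf}h(X)G(t;X)},\qquad D(x,x')=\max_{t\le t^*}\log\frac{G(t;x)}{G(t;x')}.
$$

Let $D^*$ be the supremum of $r^{-1}\sum_{i=1}^rD(x_i,x_{i+1})$ over all finite cycles $x_1,\dots,x_r,x_{r+1}=x_1$ in the support of $X$.

**Theorem 2.** *Suppose that $J\ge2$, that $X$ has compact support, and that $G$ is positive and jointly continuous. Then*

$$
\mathcal R(h)=\left\{\frac{1+\sqrt{\rho\,\Gamma(h)}}{\sqrt\rho+\sqrt{\Gamma(h)}}\right\}^2,\qquad \min_h\Gamma(h)=e^{D^*},\tag{2}
$$

*where $\mathcal R(h)=\rho$ if $\Gamma(h)=\infty$. In particular, some weight is valid throughout $\mathcal P_\rho$ if and only if $G$ is free of $x$.*

*If $G(t;x)=G_0(t)\exp\{-W(x)H_c(t)\}$ with $W$ continuous and $H_c$ a cumulative hazard, then $h(x)\propto G(t^*;x)^{-1/2}$ is minimax for every $\rho$, and $\Gamma(h)=\Gamma(1)^{1/2}$.*

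In the last model the weight $h\propto1/G(t^*;x)$ has $\Gamma(h)=\Gamma(1)$, so in the worst case it is no better than ignoring censoring. For $\rho=\Gamma(1)=4$, the square-root weight lowers $\mathcal R$ from $1.56$ to $1.26$.

### 3.2 When the risk score is infinitely divisible

We now let the weight depend on an outcome model.

**Assumption 4 (Proportional hazards).** The conditional cause-specific hazards and the censoring distribution are

$$
d\Lambda_j(t;x)=Z(x)\,dH_j(t),\qquad G(t;x)=G_0(t)\exp\{-W(x)H_c(t)\}.
$$

Here $Z=Z(X)>0$ has finite mean $\mu$, and $W=W(X)\ge0$. The cumulative hazards $H_j$ and $H_c$ are continuous, and $H=\sum_jH_j$ satisfies $0<H^*:=H(t^*)<\infty$.

**Assumption 5 (Proportional baselines).** $H_c=H$.

A constant factor in Assumption 5 can be absorbed into $W$. The assumption covers exponential models and Weibull models with a common shape. The case $W=\kappa Z$ is a conditional form of the model of Koziol and Green (1976). The factor $G_0$ allows further covariate-free censoring.

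Let $V=Z+W$ be the total exit rate and $L(s)=E(e^{-sZ})$. For a probability law $Q$ of $(Z,W)$, put

$$
m(s)=-\frac{L'(s)}{L(s)},\qquad m_Q(s)=\frac{E_Q(Ze^{-sV})}{E_Q(e^{-sV})}.
$$

Adding a constant to $V$ does not change $m_Q$.

**Lemma 1.** *Under Assumptions 4 and 5, let $Q$ be the law of $(Z,W)$ after weighting by $h$. Then*

$$
\sup_{u\le H^*}\left|\int_0^u(m_Q-m)\,ds\right|\le b(h)\le\int_0^{H^*}|m_Q-m|\,ds,\tag{3}
$$

*and $h$ is valid if and only if $m_Q=m$ on $(0,\infty)$.*

Validity therefore does not depend on $H_j$, $G_0$ or $t^*$.

If $Z$ is infinitely divisible and zero belongs to its support, then

$$
m(s)=\int_{(0,\infty)}e^{-sz}\,\nu(dz),\tag{4}
$$

where $\nu(dz)/z$ is the Lévy measure of $Z$ and $\nu$ has mass $\mu$ (Steutel and van Harn, 2004, Chapter III). Let $v_0$ be the lower endpoint of $V$ and $g(v)=E(Z\mid V=v_0+v)$. For a weight depending only on $V$, let $R$ be the weighted law of $V-v_0$. By Lemma 1, the weight is valid exactly when

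$$
g(v)\,R(dv)=(R*\nu)(dv).\tag{5}
$$

When $\nu$ has a nonincreasing density, this is the stationary equation of a reservoir with release rate $g$.

**Theorem 3.** *Suppose Assumptions 4 and 5 hold.*

*(a) Let $Z$ satisfy (4) with $\nu$ absolutely continuous, and let $V$ have a density that is positive on $(v_0,\infty)$. Suppose $g$ has a version that is continuous on $[0,\infty)$, with $0<g(v)\le Cv$ for $v>0$ and $\liminf_{v\to\infty}g(v)>\mu$. Then there is a valid weight depending only on $V$.*

*(b) Let $Z$ have support $[0,\infty)$. Then $Z$ is infinitely divisible if and only if $\inf_hb(h)=0$ for every censoring score $W=\varphi(Z)$ such that $\varphi\ge0$ is continuous on $[0,\infty)$ and $z+\varphi(z)$ is strictly increasing.*

The lognormal distribution is infinitely divisible (Thorin, 1977). This leads to a complete answer for normal covariates and the log-linear scores

$$
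Z=\lambda\exp(\beta'X),\qquad W=\kappa\lambda\exp(\gamma'X),\qquad \lambda,\kappa>0.\tag{6}
$$

**Theorem 4.** *Suppose Assumptions 4 and 5 hold with (6), where $X$ is nonsingular multivariate normal and $\beta\ne0$. A valid weight exists if and only if $\gamma$ is not a negative multiple of $\beta$. In that case it can be chosen with $E\{h(X)^2\}<\infty$.*

By Theorem 1, this weight and the true propensity score give a root-$n$ consistent, asymptotically normal estimator of $\Lambda_j(t)$. When $\gamma$ is a positive multiple of $\beta$, the two scores are increasing functions of each other. Event and censoring times then remain dependent after any weighting, so validity is achieved without completely random censoring.

### 3.3 When the risk score is bounded

A bounded nondegenerate variable is never infinitely divisible, and the answer changes.

**Theorem 5.** *Suppose Assumptions 4 and 5 hold. Let $Z$ be supported on $[z_0,z_1]$, with a density $f$ that is strictly positive and infinitely differentiable on this closed interval. Let $W=\varphi(Z)$ with $\varphi$ infinitely differentiable.*

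*(a) If $\inf_hb(h)=0$, then $\varphi(z_1)\ge\varphi(z_0)$.*

*(b) If $\inf_hb(h)=0$ and $\varphi'>-1$ on $[z_0,z_1]$, then*

$$
\frac{\varphi(z_1)-\varphi(z_0)}{z_1-z_0}\in\{0,1,2,\dots\},\qquad \varphi'(z_0)=\varphi'(z_1)\in\{0,1,2,\dots\}.
$$

*(c) If $\varphi(z)=c+\kappa z$ with $\kappa$ a nonnegative integer, then $h=f_{\kappa+1}(Z)/f(Z)$ is bounded and valid. Here $f_r$ is the density of the mean of $r$ independent copies of $Z$.*

**Corollary 1.** *Suppose Assumptions 4 and 5 hold with (6) and $\beta,\gamma\ne0$. Let $X$ be scalar and supported on a compact interval, on which it has a strictly positive, infinitely differentiable density. A valid weight exists if and only if $\gamma=\beta$ and $\kappa$ is an integer. In every other case $\inf_hb(h)>0$.*

For example, let censoring occur at $3/2$ times the event rate. A valid weight exists if $X$ is standard normal, but not if $X$ is a standard normal truncated to a compact interval. At twice the event rate, a valid weight exists in both cases.

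### 3.4 When the baseline hazards are not proportional

Under Assumption 4 alone, $h$ is valid if it preserves the law of $Z$ and makes $W$ independent of $Z$. This amounts to weighting $W$ as if it were a continuous exposure (Robins et al., 2000). For irregular baseline hazards there is no other way.

**Theorem 6.** *Suppose Assumption 4 holds and $H_c=\psi\circ H$, where $\psi$ is continuous and is not real analytic on any subinterval of $(0,H^*)$. Then $h$ is valid if and only if, after weighting, $Z$ has its original law and is independent of $W$.*

With $h=1$, this is a converse, in these models, to the independent-blocks condition of Deng and Wang (2024).

## 4 Closed-form examples

**Gamma risk score.** Under Assumptions 4 and 5, let $Z$ be gamma with mean one and shape $\eta$, so that $m(s)=\eta/(\eta+s)$. Let $W=\varphi(Z)$ with $\varphi$ nondecreasing and continuously differentiable on $(0,\infty)$. A valid weight is

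$$
h(z)\propto\{1+\varphi'(z)\}\exp\left\{\eta\int_1^z\varphi'(y)\left(\frac1y-1\right)dy\right\}.\tag{7}
$$

To check this, let $M(z)$ be $z^\eta e^{-\eta z}$ times the exponential factor in (7), which is at most one. The function $M$ is unimodal and vanishes at zero and infinity. The weighted density is proportional to $V'M/z=M'/\{\eta(1-z)\}$, which is integrable. Integrating

$$
(Me^{-sV})'=\{\eta-(\eta+s)z\}\,(V'M/z)\,e^{-sV}
$$

over $(0,\infty)$ gives $m_Q=m$. For $\varphi(z)=\kappa z^p$ with $p>0$, the weight is bounded.

Take $\eta=1$, $W=2Z$, $H(t)=t$ and $G_0=1$. Then $h(z)=\tfrac{27}{2}z^2e^{-2z}$, which is below $1.83$. The limits of the estimated survival curves are as follows.

| | Limit | $t=1$ | $t=2$ | $t=4$ |
|---|---|---|---|---|
| True survival | $(1+t)^{-1}$ | 0.500 | 0.333 | 0.200 |
| Treatment weight only | $(1+3t)^{-1/3}$ | 0.630 | 0.523 | 0.425 |
| Treatment weight times (7) | $(1+t)^{-1}$ | 0.500 | 0.333 | 0.200 |

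This weight is small for both low-risk and high-risk individuals, although the latter are the most heavily censored. The usual weighted at-risk indicator $Y(t)/G(t;X)$ has infinite variance here for $t\ge1$.

**Two normal predictors.** Let $U_1$ and $U_2$ be the standardized values of $\log Z$ and $\log W$, jointly normal with correlation $\xi\in(-1,1)$. Consider the weights of Theorem 6, and let $q$ be the weighted density of $U_2$. For given $q$, the least value of $E(h^2)$ is $\int q^2c$, where $c(u)=E\{1/f_{U_2\mid U_1}(u\mid U_1)\}$. This Gaussian integral is infinite if $\xi^2\ge1/2$. Otherwise the Cauchy–Schwarz inequality shows that the best $q$ is the $N(0,1-2\xi^2)$ density, with $E(h^2)=(1-\xi^2)/(1-2\xi^2)$. Thus restoring independence has infinite variance once $|\xi|\ge1/\sqrt2$. Under Assumption 5, the weights of Theorem 4 have finite variance for every $\xi>-1$.

## 5 Discussion

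Covariate-dependent censoring does not by itself require time-varying weights. Under proportional hazards, a baseline weight can cancel its effect over the whole follow-up, and whether it can depends on the distribution of the risk score. Three limitations should be noted.

First, the weights of Sections 3.2–3.4 depend on both scores and their joint distribution. They are not a model-free replacement for inverse probability of censoring weighting. Theorem 2 describes what can be achieved from the censoring mechanism alone.

Second, Corollary 1 shows that the smallest bias is positive but does not give its size, which may be very small. A sharp numerical bound would be useful.

Third, we have not classified models with several bounded covariates, or models in which the competing events have different risk scores.

## Supplementary material

## A Proofs of theoretical results

### A.1 Theorem 1 and Lemma 1 (Probability limit)

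Conditioning on $X$ and using Assumptions 1 and 2 gives

$$
\Psi_1(t):=E\{\omega N_j(t)\}=E\Big\{h(X)\int_0^tG(s;X)\,dF_j(s;X)\Big\},
$$

$$
\Psi_2(t):=E\{\omega Y(t)\}=E\{h(X)G(t;X)S(t;X)\}.
$$

Assumption 3 gives $\Psi_2(t^*)>0$. The classes $\{\omega N_j(t)\}$ and $\{\omega Y(t)\}$ are monotone in $t$ with envelope $\omega$. They are Glivenko–Cantelli, and they are Donsker if $E(\omega^2)<\infty$. Replacing $\omega_i$ by $\widehat\omega_i$ changes their empirical means by at most $n^{-1}\sum_i|\widehat\omega_i-\omega_i|$. The map $(\Psi_1,\Psi_2)\mapsto\int d\Psi_1/\Psi_2$ is continuous and Hadamard differentiable on functions of uniformly bounded variation with $\Psi_2$ bounded away from zero (van der Vaart and Wellner, 1996, Section 3.9.4). Theorem 1 follows.

Under Assumptions 4 and 5, (1) gives $d\Lambda_j^h=m_Q(H)\,dH_j$, while $d\Lambda_j=m(H)\,dH_j$. Summing over $j$ and substituting $s=H(t)$ gives (3). Since $0\le Z\le V$, both $m$ and $m_Q$ are real analytic on $(0,\infty)$. They agree on $(0,H^*)$ if and only if they agree everywhere. ∎

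### A.2 Theorem 2 (Minimax weight)

**The value of $\mathcal R(h)$.** Write $B(\Gamma)=\{(1+\sqrt{\rho\Gamma})/(\sqrt\rho+\sqrt\Gamma)\}^2$, which is increasing in $\Gamma$. Let $k$ and $\lambda$ be positive random variables whose ratios of supremum to infimum are at most $\Gamma$ and $\rho$. Karamata's (1948) inequality states that

$$
B(\Gamma)^{-1}\le\frac{E(k\lambda)}{E(k)E(\lambda)}\le B(\Gamma).
$$

Take $k=h(X)G(t;X)$ and $\lambda=\lambda_1(t;X)$, under the law of $X$ given $\tilde T\ge t$. By (1), the middle term is $d\Lambda_1^h/d\Lambda_1$. Hence $\mathcal R(h)\le B\{\Gamma(h)\}$. The bound $\rho$ for $\Gamma(h)=\infty$ is immediate.

For the reverse inequality, assume $\Gamma(h)>1$. Choose $t_0\in(0,t^*)$ and disjoint sets $E_+,E_-$ of positive probability. Let $\Gamma'$ be the ratio of the conditional means of $h(X)G(t_0;X)$ on these sets. The choice can be made so that $\Gamma'$ approaches $\Gamma(h)$.

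Before $t_0$, let only event 2 occur, with a hazard that is constant on each of $E_+$, $E_-$ and the remainder. Send the hazard on the remainder to infinity. Choose the other two hazards to give odds $o$ of $E_+$ against $E_-$ among those with $\tilde T\ge t_0$. After $t_0$, put $\lambda_1=\rho$ on $E_+$ and $\lambda_1=1$ elsewhere. For $t\downarrow t_0$, the ratio $\Lambda_1^h(t)/\Lambda_1(t)$ then approaches

$$
\frac{(1+o\Gamma'\rho)(1+o)}{(1+o\Gamma')(1+o\rho)}.
$$

This equals $B(\Gamma')$ at $o=(\Gamma'\rho)^{-1/2}$. If $\Gamma'=\infty$, let $o\downarrow0$ instead.

**The minimum of $\Gamma(h)$.** If $\Gamma(h)<\infty$, then $\log h$ is essentially bounded. Given a cycle, let $u_i$ be the conditional mean of $\log h(X)$ on a small ball around $x_i$. As the radius tends to zero,

$$
u_i-u_{i+1}+D(x_i,x_{i+1})\le\log\Gamma(h)+o(1).
$$

Averaging around the cycle gives $\log\Gamma(h)\ge D^*$.

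Conversely, let $u(x)$ be the supremum of $\sum_{i=1}^r\{D(x_{i-1},x_i)-D^*\}$ over paths ending at $x_r=x$, including the empty path. Since $D\ge0$, closing a path into a cycle shows that $0\le u\le D^*$. Uniform continuity of $D$ makes $u$ continuous. Extending a path by one step gives $u(x)-u(x')+D(x,x')\le D^*$. Thus $h\propto e^u$ attains $e^{D^*}$. Cycles of length two show that $D^*=0$ if and only if $G$ is free of $x$.

Under proportional censoring hazards, $\log\Gamma(1)=H_c(t^*)(\max W-\min W)$. The cycle through a maximizer and a minimizer of $W$ gives $D^*\ge\frac12\log\Gamma(1)$. For the square-root weight, $h(x)G(t;x)$ is proportional in $x$ to $\exp[\{H_c(t^*)/2-H_c(t)\}W(x)]$. Hence $\log\Gamma(h)\le\frac12\log\Gamma(1)$. ∎

### A.3 Theorem 3 (Infinite divisibility)

From now on, a hat over a measure denotes its Laplace transform. The next lemma is a form of the existence theorem for stationary storage laws. We prove it because $\nu$ need not have a monotone density here.

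**Lemma A1.** *Let $\nu$ be a measure on $(0,\infty)$ of finite mass $\mu$. Let $g\ge0$ be continuous on $[0,\infty)$ and of at most linear growth, with $g(0)=0$ and $\liminf_{v\to\infty}g(v)>\mu$. Then (5) has a solution $R$ that is a probability measure on $[0,\infty)$.*

*Proof.* For $\varepsilon>0$, define the operator $\mathcal TM=(M*\nu)/\max(g,\varepsilon)$ on measures, and let $M_\varepsilon=\sum_{n\ge0}\mathcal T^n\delta_0$. For large $s$ we have $\widehat\nu(s)<\varepsilon$, so $\widehat M_\varepsilon(s)<\infty$ and $M_\varepsilon$ is locally finite. From $M_\varepsilon=\delta_0+\mathcal TM_\varepsilon$ we obtain

$$
g_\varepsilon M_\varepsilon=M_\varepsilon*\nu,\qquad g_\varepsilon=\max(g,\varepsilon)I_{(0,\infty)}.
$$

Note that $g\le g_\varepsilon\le g+\varepsilon$.

Choose $d,\delta>0$ with $g\ge\mu+\delta$ on $(d,\infty)$. For $u>d$ we have $(\mu+\delta)M_\varepsilon(d,u]\le\mu M_\varepsilon[0,u]$. Therefore $\delta M_\varepsilon(d,\infty)\le\mu M_\varepsilon[0,d]$, and $M_\varepsilon$ can be normalized to a probability measure $R_\varepsilon$.

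For $u>d$ and $y>0$,

$$
(\mu+\delta)R_\varepsilon(u,\infty)\le\mu R_\varepsilon(u-y,\infty)+\nu(y,\infty).
$$

Take the supremum over $\varepsilon$, let $u\to\infty$, and then let $y\to\infty$. This gives $\lim_{u\to\infty}\sup_\varepsilon R_\varepsilon(u,\infty)=0$, so the family is tight.

Let $R$ be a weak limit point as $\varepsilon\downarrow0$. Since $g(v)e^{-sv}$ is bounded and continuous, $\int g(v)e^{-sv}R(dv)=\widehat R(s)\widehat\nu(s)$ for all $s>0$. This is (5). ∎

**Part (a).** Let $R$ be any probability solution of (5). The measure $R*\nu$ is absolutely continuous and $g>0$ on $(0,\infty)$, so $R$ is absolutely continuous there. On $(0,\infty)$, (5) also gives

$$
R(dv)\ge R\{0\}\,\frac{\nu(dv)}{Cv}.
$$

The Lévy measure has infinite mass, because $P(Z=0)=\exp\{-\int\nu(dv)/v\}=0$. Hence $R\{0\}=0$. Thus $R$ has a density with respect to the law of $V-v_0$, and we take this density as $h$. Then $m_Q=\widehat\nu=m$.

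**Part (b), sufficiency.** Let $g$ be the inverse of $z\mapsto z+\varphi(z)-\varphi(0)$. It satisfies the conditions of Lemma A1. The image $Q$ of $R$ under $g$ is a law for $Z$ with $m_Q=m$ and $E_Q(Z)=\mu$.

Condition $Q$ on $[0,n)$ and split this interval into cells of length $1/n$. Redistribute the mass of each cell according to the original law of $Z$ in that cell. The resulting laws $Q_n$ come from bounded weights $h_n$, converge weakly to $Q$, and have bounded means. So $m_{Q_n}\to m$ pointwise and boundedly on $(0,H^*]$. By (3), $b(h_n)\to0$.

**Part (b), necessity.** Fix $r\in(0,1)$ and take $\varphi_n(z)=(1-r)(n-z)_+$. After subtracting a constant, the exit rate $V_n(z)$ equals $rz$ on $[0,n]$ and is at least $rz$ everywhere. In the $n$th model choose a weight with bias at most $1/n$. Let $Q_n$ be its weighted law and $m_n$ the corresponding function $m_{Q_n}$.

Each $m_n$ is nonincreasing, since its derivative is minus a covariance between $Z$ and the increasing function $V_n(Z)$. By (3), the integrals of $m_n$ converge to those of $m$. Monotonicity then gives $m_n\to m$ on $(0,H^*)$.

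Fix $s_0\in(0,H^*)$. The probability measures proportional to $e^{-s_0V_n}Q_n$ have bounded means $m_n(s_0)$, so they have a weak limit point $Q'$. For $s>0$, the functions $e^{-sV_n(z)}$ and $ze^{-sV_n(z)}$ converge uniformly to $e^{-srz}$ and $ze^{-srz}$. Hence

$$
\frac{E_{Q'}(Ze^{-srZ})}{E_{Q'}(e^{-srZ})}=m(s_0+s),\qquad0<s<H^*-s_0.
$$

Integration and analytic continuation give $E_{Q'}(e^{-srZ})=\{L(s_0+s)/L(s_0)\}^r$ for all $s>0$. Letting $s_0\downarrow0$, the continuity theorem shows that $L^r$ is the Laplace transform of a probability law. Since $r\in(0,1)$ is arbitrary, $Z$ is infinitely divisible. ∎

### A.4 Theorem 4 (Normal covariates)

If $\gamma=0$, take $h=1$.

If $\gamma=-p\beta$ with $p>0$, then $W=cZ^{-p}$ for some $c>0$. Given $Q$, choose $v$ with $Q(V<v)>0$. As $s\to\infty$, the law proportional to $e^{-sV}Q$ concentrates on $\{V\le v\}$, where $Z\ge(c/v)^{1/p}$. So $\liminf m_Q(s)>0$, whereas $m(s)\to0$. By Lemma 1, no weight is valid.

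For the remaining cases, let $f$ be the density of $Z$ and put $\theta_0=1/\{2\operatorname{var}(\log Z)\}$. The lognormal law is a generalized gamma convolution (Thorin, 1977), so (4) holds with $\nu(dz)=k(z)\,dz$ and $k$ nonincreasing. The identity $-L'=Lm$ says that $zf(z)=(f*k)(z)$. Hence

$$
k(z)\le\frac{zf(z)}{P(Z\le z)}.
$$

It follows that $k(z)=O\{\log(1/z)\}$ at zero, and $k(z)=O(e^{-\theta\log^2z})$ at infinity for every $\theta<\theta_0$. In particular $k\in L^2$.

**Lemma A2.** *Let $g$ be continuous and increasing, with $0<g(v)\le Cv$ for $v>0$. For some $c>0$, suppose that $g(v)\ge v^c$ for large $v$ and $g(v)\ge v^{1/c}$ for small $v$. Let $q$ be the density of a probability solution $R$ of (5). Then $q$ is locally square integrable on $(0,\infty)$, and*

$$
\int_v^{2v}q^2=O(e^{-2\theta\log^2v})
$$

*holds in each of the following cases:*

1. *as $v\to\infty$, for every $0<\theta<\theta_0$;*
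2. *as $v\to0$, for every $0<\theta<\theta_0$, if $g(v)\le v$ for all $v$;*
3. *as $v\to0$, for every $\theta>0$, if $g(v)=O(v^{1+\delta})$ at zero for some $\delta>0$.*

*Proof.* The density exists by the proof of Theorem 3(a). Since $gq=R*k$, Minkowski's inequality gives

$$
g(v)\|q\|_{L^2[v,2v]}\le\min\Big\{R[0,2v]\,\|k\|_2,\ \ R(v/2,\infty)\|k\|_2+\|k\|_{L^2[v/2,\infty)}\Big\}.
$$

Powers of $v$ can be absorbed by changing $\theta$. It therefore suffices to bound the relevant tail of $R$ by $O(e^{-\theta\log^2v})$.

*Case 1.* For $0<\varepsilon<1$, (5) gives

$$
g(v)R(v,\infty)\le\mu R((1-\varepsilon)v,\infty)+\nu(\varepsilon v,\infty).
$$

Choose $\varepsilon$ with $2\theta|\log(1-\varepsilon)|<c$, and put $\tau(v)=e^{\theta\log^2v}R(v,\infty)$. For large $v$ we obtain $\tau(v)\le\frac12\tau((1-\varepsilon)v)+C'$. Iteration shows that $\tau$ is bounded on $[1,\infty)$.

*Case 2.* Since $g(v)\le v$, (5) gives $-(\log\widehat R)'\ge m$, so $\widehat R\le L$. For any $\delta\in(0,1)$,

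$$
R[0,v]\le eL(1/v)\le e\{P(Z\le v^{1-\delta})+\exp(-v^{-\delta})\}.
$$

Taking $\delta$ small gives the bound.

*Case 3.* Near zero, $q(v)\ge k(v)R[0,v]/g(v)\ge c'v^{-1-\delta}R[0,v]$ for some $c'>0$. Integrating gives $R[0,v]=O\{\exp(-c'v^{-\delta}/\delta)\}$. ∎

**Collinear coefficients.** Let $\gamma=p\beta$ with $p>0$, so that $V=Z+cZ^p$. The inverse function $g$ satisfies the conditions of Theorem 3(a) and Lemma A2, and $g(v)\le v$. The density of $V$ is $\pi(v)=f\{g(v)\}g'(v)$, and $h=q(V)/\pi(V)$ is valid.

We have

$$
\pi(v)\ge\exp\{-\theta_0\log^2v-C|\log v|\}\tag{S1}
$$

for large $v$, and also for small $v$ if $p\ge1$. If $p<1$, then $\pi(v)\ge\exp(-C\log^2v)$ for small $v$, and $g(v)=O(v^{1/p})$.

Where (S1) applies, use Cases 1 and 2 with $\theta\in(\theta_0/2,\theta_0)$. Otherwise use Case 3. Summing over dyadic intervals gives $E(h^2)=\int q^2/\pi<\infty$.

**Linearly independent coefficients.** Now $\log W=c+p\log Z+\epsilon$, where $p$ is real and $\epsilon$ is nondegenerate normal and independent of $Z$. Choose a positive $\varphi\in C^1(0,\infty)$ with $\varphi'\ge-1/4$, such that $\varphi(z)=1+\sqrt z$ for small $z$ and $\varphi(z)=z^p$ for large $z$. Put $U=W/\varphi(Z)$.

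On $\{U=u\}$ with $1\le u\le2$, we have $V-u=Z+u\{\varphi(Z)-1\}$. This function of $Z$ has derivative at least $1/2$. Its inverse $g_u$ satisfies the conditions of Lemmas A1 and A2, with $g_u(v)\le v^2$ near zero.

The pairs $(u,R)$ solving (5) with $g=g_u$ form a closed set in the weak topology. This set is compact, because $\int g_u\,dR=\mu$ and $g_u(v)\to\infty$ uniformly in $u$. By the Kuratowski–Ryll-Nardzewski selection theorem, we can choose solutions $R_u$ measurably in $u$. Their densities $q_u=(R_u*k)/g_u$ are then jointly measurable.

Let $\pi_u(v)$ be the joint density of $(V-U,U)$ at $(v,u)$. With $z=g_u(v)$, it equals $f(z)g_u'(v)$ times the conditional density of $U$ given $Z=z$. The last factor is bounded below for large $z$, and is at least $\exp(-C\log^2z)$ for small $z$. So $\pi_u$ satisfies (S1) for large $v$, and $\pi_u(v)\ge\exp(-C\log^2v)$ for small $v$. Cases 1 and 3 give $\int q_u^2/\pi_u<\infty$ for each $u$.

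Choose a set $\mathcal U\subset[1,2]$ of positive Lebesgue measure $|\mathcal U|$ on which these integrals are bounded, and set

$$
h=\frac{I\{U\in\mathcal U\}}{|\mathcal U|}\,\frac{q_U(V-U)}{\pi_U(V-U)}.
$$

Then $E(h)=1$ and $E(h^2)<\infty$. Moreover, by (4) and (5),

$$
E[h\{Z-m(s)\}e^{-sV}]=\frac1{|\mathcal U|}\int_{\mathcal U}e^{-su}\int\{g_u(v)-m(s)\}e^{-sv}R_u(dv)\,du=0.
$$

So $h$ is valid. ∎

### A.5 Theorem 5 and Corollary 1 (Bounded risk score)

Suppose $\inf_hb(h)=0$. By weak compactness and (3), some probability law $Q$ on $[z_0,z_1]$ has $m_Q=m$.

This identity is preserved by shifting $Z$ and $V$, and by rescaling both by a common factor. We may therefore take $Z\in[0,1]$ and $V=V(Z)$ with $V(0)=0$. Set

$$
\ell=V(1)=1+\frac{\varphi(z_1)-\varphi(z_0)}{z_1-z_0},
$$

$$
\alpha=V'(0)=1+\varphi'(z_0),\qquad\alpha^*=V'(1)=1+\varphi'(z_1).
$$

All transforms are now entire. With $L_Q(s)=E_Q(e^{-sV})$,

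$$
E_Q(Ze^{-sV})\,L(s)=-L'(s)\,L_Q(s),\qquad s\in\mathbb C.\tag{S2}
$$

**Step 1: the endpoints.** Consider a weak limit point, as $s\to+\infty$, of the laws proportional to $e^{-sV}Q$. It is carried by the minimizers of $V$ on the support of $Q$. Its mean is $\lim m(s)=0$, so it is the point mass at $0$. Thus $0$ lies in the support of $Q$ and minimizes $V$ there. Letting $s\to-\infty$ shows that $1$ lies in the support and maximizes $V$ there. In particular, $0\le V\le\ell$ holds $Q$-almost surely.

**Step 2: part (a).** Integration by parts gives

$$
sL(s)=f(0)-f(1)e^{-s}+\int_0^1e^{-sz}f'(z)\,dz.
$$

For $s=\zeta+2\pi in$, the integral tends to zero as $|n|\to\infty$, locally uniformly in $\zeta$. By Hurwitz's theorem, $L$ has a zero $s_n=\log\{f(1)/f(0)\}+2\pi in+o(1)$ for every large $|n|$. At each $s_n$, the derivative $L'$ vanishes to lower order than $L$. So (S2) forces $L_Q(s_n)=0$.

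The entire function $e^{s\ell/2}L_Q(s)$ equals one at zero and has modulus at most $\exp(\ell|\operatorname{Re}s|/2)$. Jensen's formula on the disc of radius $r$ gives

$$
\{1+o(1)\}\frac r\pi=\sum_{|s_n|<r}\log\frac r{|s_n|}\le\frac{\ell r}\pi.
$$

Hence $\ell\ge1$, which is (a).

**Step 3: a delay equation.** Assume now that $\varphi'>-1$. Let $g:[0,\ell]\to[0,1]$ be the smooth inverse of $V$, and let $R$ be the law of $V$ under $Q$. Equation (S2) says that $(gR)*f=R*(zf)$, with $f$ taken as zero outside $[0,1]$. Differentiating in the sense of distributions gives

$$
f(0)\,gR+f(1)\,\delta_1*\{(1-g)R\}=\Big\{\int_{[u-1,u]}K(u,v)R(dv)\Big\}du,
$$

where $K(u,v)=f(u-v)+\{u-v-g(v)\}f'(u-v)$.

Both terms on the left are nonnegative measures, and the right side has a bounded density. So $gR$ and $(1-g)R$ have bounded densities. Hence $R$ has a bounded density $q$, which vanishes outside $[0,\ell]$.

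Extend $K$ smoothly to $\mathbb R^2$. Extend $g$ smoothly to $\mathbb R$, keeping it positive on $(0,\infty)$. With $a_0=f(0)g$ and $a_1=f(1)(1-g)$,

$$
a_0(u)q(u)+a_1(u-1)q(u-1)=\int_{u-1}^uK(u,v)q(v)\,dv.\tag{S3}
$$

This equation and the expansions below hold almost everywhere.

**Step 4: behavior at the endpoints.** Let $M(u)=\int_0^uq$, which is positive for $u>0$ by Step 1. For $0\le v\le u$ and small $u$, we have $K(u,v)=f(0)+O(u)$ and $a_0(u)=f(0)u/\alpha+O(u^2)$. Since $q\ge0$, (S3) yields

$$
q(u)=\{\alpha/u+O(1)\}M(u).
$$

Integrating $(\log M)'$ shows that $M(u)$ is a positive constant times $u^\alpha\{1+O(u)\}$. Therefore

$$
q(u)=c_0u^{\alpha-1}+O(u^\alpha)\quad(u\downarrow0),\qquad c_0>0.\tag{S4}
$$

Since $q$ is bounded, $\alpha\ge1$. The reflection $(z,v,s)\mapsto(1-z,\ell-v,-s)$ preserves (S2), so also

$$
q(\ell-y)=c^*y^{\alpha^*-1}+O(y^{\alpha^*})\quad(y\downarrow0),\qquad c^*>0.\tag{S5}
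$$

**Step 5: the singularity at zero recurs at the integers.** Let $N=\lceil\ell\rceil$. We claim that for $n=0,\dots,N$ there are $c_n\ne0$ and a polynomial $P_n$ such that

$$
q(n+x)=c_nx_+^{\alpha-1}+P_n(x)+O(|x|^\alpha)\tag{S6}
$$

as $x\to0$ from both sides. Here $x_+^0=I\{x>0\}$. The case $n=0$ is (S4).

Say that $q$ has *order* $\sigma\ge0$ at $p$ if $q(p+x)$ is a polynomial plus $O(|x|^\sigma)$. In that case, for any fixed $u_0$,

$$
\int_{-\infty}^{p+x}K(u_0+x,v)q(v)\,dv=\text{polynomial}+O(|x|^{\sigma+1}).\tag{S7}
$$

Indeed, the integral up to $p$ is smooth in $x$. So is the integral from $p$ to $p+x$ of the polynomial part, and the remainder contributes $O(|x|^{\sigma+1})$.

Suppose (S6) holds for some $n<N$. Then $n<\ell$, so $a_1(n)>0$. Also $a_0(n+1)>0$, and $q$ has order $\alpha-1$ at $n$. Put $u=n+1+x$ in (S3) and apply (S7) at $p=n$. This gives

$$
a_0(u)q(u)=\int_{-\infty}^uK(u,v)q(v)\,dv-a_1(n)c_nx_+^{\alpha-1}+\text{polynomial}+O(|x|^\alpha).\tag{S8}
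$$

Being bounded, $q$ has order $0$ at $n+1$. If it has order $\sigma$ there, then (S7) and (S8) show that it has order $\min(\sigma+1,\alpha-1)$. After finitely many steps it has order $\alpha-1$. The integral in (S8) is then a polynomial plus $O(|x|^\alpha)$. Dividing by $a_0(u)$ proves (S6) at $n+1$, with

$$
c_{n+1}=-\frac{a_1(n)}{a_0(n+1)}\,c_n\ne0.
$$

**Step 6: part (b).** For $x>0$ we have $q(N+x)=0$. So (S6) gives $P_N(x)=-c_Nx^{\alpha-1}+O(x^\alpha)$ as $x\downarrow0$. Since $P_N$ is a polynomial, $\alpha$ is an integer and this expansion holds on both sides of zero.

For $x<0$, (S6) now reads $q(N+x)=-c_Nx^{\alpha-1}+O(|x|^\alpha)$. Thus $q$ is nonzero just to the left of $N$, which forces $\ell=N$. Comparison with (S5) gives $\alpha^*=\alpha$. This proves (b).

**Part (c).** Return to the original scale and let $r=\kappa+1$. After weighting, $Z$ is distributed as the mean of independent copies $Z_1,\dots,Z_r$, and $V-c$ as their sum. By symmetry, $m_Q=-L'L^{r-1}/L^r=m$. The weight is bounded because $f_r$ is bounded and $f$ is bounded away from zero.

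**Corollary 1.** Here $\varphi(z)=cz^p$ with $c>0$ and $p=\gamma/\beta$, on an interval with $z_0>0$. Suppose $\inf_hb(h)=0$. Part (a) excludes $p<0$. For $p>0$, the equality $\varphi'(z_0)=\varphi'(z_1)$ in (b) forces $p=1$. Then $\varphi'=\kappa$ must be an integer. Part (c) gives the converse. ∎

### A.6 Theorem 6 (Nonproportional baselines)

The function

$$
\Phi(s,u)=E_Q[\{Z-m(s)\}e^{-sZ-uW}]
$$

is real analytic on $(0,\infty)^2$. The function $\psi$ is nondecreasing and constant on no interval, so it is strictly increasing and positive on $(0,H^*)$. As in Lemma 1, $h$ is valid exactly when $\Phi$ vanishes on the graph of $\psi$. If $Z$ has its original law and is independent of $W$ under $Q$, then $\Phi\equiv0$ and $h$ is valid.

Conversely, suppose $\Phi$ vanishes on the graph but not identically. Take the lowest order at which some partial derivative of $\Phi$ is not identically zero on the graph. Some derivative $\Psi$ of the preceding order then vanishes on the graph and has nonzero gradient along a small arc of it.

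If $\partial_u\Psi\ne0$ at a point of this arc, the analytic implicit function theorem makes $\psi$ analytic near that point. This contradicts the hypothesis. Otherwise $\partial_u\Psi=0$ and $\partial_s\Psi\ne0$ along the arc. The arc then lies locally on a curve $s=\chi(u)$ with $\chi'=0$, which is impossible for a graph over $s$.

Hence $\Phi\equiv0$, that is, $\partial_s\log E_Q(e^{-sZ-uW})=-m(s)$. Integrating from $s=0$ gives

$$
E_Q(e^{-sZ-uW})=L(s)\,E_Q(e^{-uW}).
$$

So under $Q$ the score $Z$ has its original law and is independent of $W$. ∎

## References

Brockwell, P. J., Resnick, S. I., and Tweedie, R. L. (1982). Storage processes with general release rule and additive inputs. *Advances in Applied Probability*, 14, 392–433.

Chen, R., Liu, S., Zuo, S., Zhao, L., Zhang, H., Tu, X., Chen, D.-T., and Mo, Q. (2026). Weighting scheme and construction in IPCW survival estimation. arXiv:2610.38102.

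Cuninghame-Green, R. A. (1979). *Minimax Algebra*. Springer.

Deng, Y. and Wang, R. (2024). Adjusted Nelson–Aalen estimators by inverse treatment probability weighting with an estimated propensity score. arXiv:2410.00338.

Harrison, J. M. and Resnick, S. I. (1976). The stationary distribution and first exit probabilities of a storage process with general release rule. *Mathematics of Operations Research*, 1, 347–358.

Hougaard, P. (1986). Survival models for heterogeneous populations derived from stable distributions. *Biometrika*, 73, 387–396.

Jørgensen, B. (1987). Exponential dispersion models. *Journal of the Royal Statistical Society B*, 49, 127–162.

Karamata, J. (1948). Inégalités relatives aux quotients et à la différence de $\int fg$ et $\int f\int g$. *Publications de l'Institut Mathématique*, 2, 131–145.

Koziol, J. A. and Green, S. B. (1976). A Cramér–von Mises statistic for randomly censored data. *Biometrika*, 63, 465–474.

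Overgaard, M. and Hansen, S. N. (2019). On the assumption of independent right censoring. arXiv:1905.02508.

Robins, J. M. and Finkelstein, D. M. (2000). Correcting for noncompliance and dependent censoring in an AIDS clinical trial with inverse probability of censoring weighted (IPCW) log-rank tests. *Biometrics*, 56, 779–788.

Robins, J. M., Hernán, M. A., and Brumback, B. (2000). Marginal structural models and causal inference in epidemiology. *Epidemiology*, 11, 550–560.

Steutel, F. W. and van Harn, K. (2004). *Infinite Divisibility of Probability Distributions on the Real Line*. Marcel Dekker.

Thorin, O. (1977). On the infinite divisibility of the lognormal distribution. *Scandinavian Actuarial Journal*, 1977, 121–148.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Williams, J. S. and Lagakos, S. W. (1977). Models for censored survival analysis: constant-sum and variable-sum models. *Biometrika*, 64, 215–224.

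Winnett, A. and Sasieni, P. (2002). Adjusted Nelson–Aalen estimates with retrospective matching. *Journal of the American Statistical Association*, 97, 245–256.

Xie, J. and Liu, C. (2005). Adjusted Kaplan–Meier estimator and log-rank test with inverse probability of treatment weighting for survival data. *Statistics in Medicine*, 24, 3089–3110.

Xu, W., Zhang, Y., Gerhard, T., and Tan, Z. (2026). Re-examining and calibrating weighted survival analysis for causal inference. arXiv:2605.15702.
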